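# Permanent Self-Organisation in the Multi-Dimensional SOM with a Narrow Neighbourhood and Clustered Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The classical ordering proof for the SOM in two or more dimensions needs a neighbourhood covering the whole network, and shows only that an organised configuration is visited. We prove permanent self-organisation on rectangular lattices of every size and every dimension $d\ge2$, even when the winner moves only its nearest neighbours. With probability one, from any initial weights in the input space, the map is organised at all sufficiently large times. We assume that the neighbours are weakly coupled to the winner and that the gain is $c/\ln t$, with $c$ in a suitable interval. The input distribution must be close to a regular grid of identical symmetric clusters, one per neuron, whose separation slightly exceeds their diameter. The proof computes the depth of each of the $N!$ metastable assignments of $N$ neurons to the clusters, and shows that the deepest are exactly the organised ones.

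## 1 Introduction

Self-organisation of Kohonen's Self-Organising Map (SOM) [13] has been proved in one dimension under many sets of conditions [2], [1], [4], [14]. In higher dimensions Flanagan [5] showed that an organised configuration can be reached when every neuron is updated at every iteration. In [6] he reduced the width $W$ of the neighbourhood to about half the length of a one-dimensional network, using an input whose support contains suitably separated intervals, and proposed an extension to higher dimensions. Smaller widths are treated in [7], again in one dimension.

Any such extension meets a basic difficulty. In one dimension the organised configuration is absorbing, so one ordering sequence of inputs is enough. In the standard two-dimensional settings Fort and Pagès [8] showed that order can be lost again. A visit to an organised configuration therefore does not explain why the algorithm prefers order to disorder. This problem is reviewed in [3].

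One approach is to decrease the gain like $1/\ln t$, as in simulated annealing [10]. Cottrell and Fort suggested this rate in one dimension (see [3]). Heskes, Slijpen and Kappen [12] derived such schedules for learning rules from estimates of transition times, and Heskes [11] studied these times for the SOM. We take the idea from these works, and the exponential estimates below are of the kind usual in large deviation theory [9]. What has to be proved is that organised maps are harder to leave than every other map, and can be reached from every other map. We do this for a class of clustered inputs. To our knowledge it gives the first proof of permanent, probability one self-organisation of a multi-dimensional SOM with a local neighbourhood.

Let $d\ge2$ and $n_1,\ldots,n_d\ge2$. The neurons are the $N$ points of $I=\prod_r\{1,\ldots,n_r\}$, and the input space is $\Omega=\prod_r[\frac12,n_r+\frac12]$. The state is $\mathbf X=(x_i)_{i\in I}\in\Omega^N$, and $\pi$ denotes probability for the process. The inputs $\omega(t)$ are independent with distribution $P$ on $\Omega$. The winner $v(t)$ minimises the Euclidean distance $|x_i(t)-\omega(t)|$, with ties broken in a fixed order, and

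$$x_i(t+1)=x_i(t)+\alpha(t)h(i,v(t))(\omega(t)-x_i(t)),\qquad 0<\alpha(t)<1.\tag{1}$$

Fix numbers $g(i,j)\ge0$ for $i\ne j$, not all zero. The neighbourhood function does not vary with time, takes values in $[0,1]$, and satisfies, for some $0<\eta<1$,

$$h(i,i)=1,\qquad |h(i,j)-\eta g(i,j)|\le\eta^2\quad(i\ne j).\tag{2}$$

In the *nearest neighbour case* $g(i,j)$ is $1$ for $|i-j|=1$ and $0$ otherwise. This case includes the Gaussian $h(i,j)=\eta^{|i-j|^2}$, cut off at any width $W\ge1$.

Fix also a distribution $Q$ which is carried by the open balls of radius $1/4$ about the points of $I$, and which gives positive mass to every non-empty open subset of these balls. For $\gamma<1/4$ we write

- $B_a$ for the closed ball of radius $\gamma$ about $a\in I$, and $S=\bigcup_aB_a$;
- $P_\gamma$ for $Q$ conditioned on $S$;
- $\delta=1-4\gamma$ for the amount by which the gap between adjacent balls exceeds their diameter.

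The input distribution is any $P$ such that

$$|P(E)-P_\gamma(E)|\le\epsilon\quad\text{for all Borel sets }E.\tag{3}$$

Call $Q$ *homogeneous* if it is the law of $a+\xi$, where $a$ is uniform on $I$, $\xi$ is independent of $a$, and the law of $\xi$ is invariant under permutations and sign changes of the coordinates.

Section 2 states the theorems and derives them from four lemmas, which are proved in Section 3. Two supporting propositions are placed in the Appendix.

## 2 Two Theorems for Self-Organisation

An *assignment* is a bijection $\sigma:I\to I$ from neurons to clusters. Define

$$A_\sigma=\{\mathbf X:\text{ for all }i,\ |x_i-\sigma(i)|<\tfrac13\text{ and }i\text{ is the only neuron nearest to each }\omega\in B_{\sigma(i)}\},$$

$$G_\sigma=\{\mathbf X:\ |x_i-\sigma(i)|<\gamma\text{ for all }i\}\subset A_\sigma .$$

The sets $A_\sigma$ are disjoint. The map *settles on* $\sigma$ if $\mathbf X(t)\in A_\sigma$ for all sufficiently large $t$.

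A *symmetry* is an assignment composed of reflections of $I$ and exchanges of axes of equal length. The *organised configuration* $A$ is the union of the $A_\sigma$ over the symmetries. In $A$, along every line of the lattice the corresponding coordinate of the weights is strictly monotone, which is the usual definition of order [5], [3]. Moreover, two clusters are adjacent exactly when their winners are adjacent.

We consider the gain

$$\alpha(t)=\frac{\kappa\delta}{\eta\ln t}\quad\text{for all sufficiently large }t.\tag{4}$$

The phrase *for small $\delta,\eta,\epsilon$* means that these positive parameters are chosen in this order. Each lies below a positive threshold depending on $I,g,Q,\kappa$ and the preceding parameters. The statement then holds for every $h$ and $P$ satisfying (2) and (3).

**Theorem 1** *Let $Q$ be homogeneous and consider the nearest neighbour case. Let $\lambda_+$ be the unique positive solution of*

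$$(e^\lambda+d-1)\,\mathbb E\,e^{\lambda(\xi_1-1/4)}=d+1.\tag{5}$$

*There is a number $0<\lambda_-<\lambda_+$ such that, for each $\kappa>0$, the following hold for small $\delta,\eta,\epsilon$ and every $\mathbf X(0)\in\Omega^N$.*

*(a) If $\lambda_-<\kappa<\lambda_+$ and the gain satisfies (4), then with probability one the map settles on a symmetry.*

*(b) If $\kappa<\lambda_-$ or $\kappa>\lambda_+$, the conclusion of (a) is false for the gain (4).*

*(c) If $\lambda_-<\kappa<\lambda_+$, there is $c>0$ such that, for every sufficiently small constant gain $\alpha$,*

$$\pi(\mathbf X(t)\in A)\ge1-e^{-c/\alpha}\qquad\text{for all }t\ge e^{\kappa\delta/(\eta\alpha)}.\tag{6}$$

By (3), the result holds on an open set of input distributions in total variation. If $Q$ has a density, this set contains densities positive on all of $\Omega$.

Theorem 1 comes from a result for general $g$ and $Q$. For $\omega$ within distance $1/4$ of $b\in I$, put $v_\sigma(\omega)=\sigma^{-1}(b)$. A *direction* is one of the vectors $\pm e_1,\ldots,\pm e_d$.

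**Definition 1** *A route for $\sigma$ is a pair $(u,J)$, where $u$ is a direction and $J$ is a non-empty subset of $\{\sigma^{-1}(a),\sigma^{-1}(a+u)\}$ for some $a$ with $a,a+u\in I$. For each route put*

$$Z(\omega)=\sum_{k\in J}g(k,v_\sigma(\omega))\big(u\cdot(\omega-\sigma(k))-\tfrac14\big),\qquad M(\lambda)=\int_{v_\sigma(\omega)\notin J}e^{\lambda Z(\omega)}Q(d\omega).\tag{7}$$

*The depth $\Lambda(\sigma)$ is the smallest $\lambda>0$ at which $M(\lambda)=1$ for some route.*

Every pair $(u,\{i\})$ is a route. Each $M$ is convex with $M(0)<1$. If $g(i,j)>0$ and $u\cdot(\sigma(j)-\sigma(i))\ge1$, then $M(\lambda)\to\infty$ for the route $(u,\{i\})$. Hence $0<\Lambda(\sigma)<\infty$.

**Theorem 2** *Fix $g$, $Q$ and $\kappa>0$. For small $\delta,\eta,\epsilon$, the gain (4) and every $\mathbf X(0)\in\Omega^N$, the following hold.*

*(a) If $\Lambda(\sigma)>\kappa$, the map settles on $\sigma$ with positive probability.*

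*(b) If $\kappa<\max\Lambda$ and $\kappa$ is not a depth, then with probability one the map settles on an assignment of depth greater than $\kappa$. For sufficiently small constant gains, (6) holds for some $c>0$, with $A$ replaced by $\bigcup_{\Lambda(\sigma)>\kappa}A_\sigma$.*

*(c) If $\kappa>\max\Lambda$, then with probability one every $A_\sigma$ is visited infinitely often.*

**Proof of Theorem 2 :** Lemma 1 bounds the probability of leaving a deep assignment, and Lemma 3 bounds the probability of reaching one. With the gain (4), both apply from any sufficiently late time, and $e^{-\kappa'\delta/(\eta\alpha(t))}=t^{-\kappa'/\kappa}$.

For (b), choose $0<\kappa_1<\kappa<\kappa_2$ with no depth in $[\kappa_1,\kappa_2]$, and let $G=\bigcup_{\Lambda(\sigma)>\kappa}G_\sigma$. Take $t_1$ large and put $t_{m+1}=t_m+\lceil\alpha(t_m)^{-2}\rceil$, so that $t_m=O(m\ln^2m)$. By Lemma 3, the conditional probability of visiting $G$ during $[t_m,t_{m+1}]$ is at least $t_m^{-\kappa_1/\kappa}$. These numbers have an infinite sum. The conditional Borel–Cantelli lemma gives visits at arbitrarily late times, with probability one.

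By Lemma 1, after the first visit later than $T$, the probability of ever leaving the corresponding $A_\sigma$ is at most $\sum_{t>T}t^{-\kappa_2/\kappa}$. Letting $T\to\infty$ proves the first claim.

For a constant gain put $T=\lceil e^{\kappa\delta/(\eta\alpha)}\rceil$ and apply the same two lemmas on $[t-T,t]$. The probability of failure at time $t$ is at most

$$\big(1-e^{-\kappa_1\delta/(\eta\alpha)}\big)^{\lfloor T/\lceil\alpha^{-2}\rceil\rfloor}+Te^{-\kappa_2\delta/(\eta\alpha)}.$$

This gives (6) with $c=(\kappa_2-\kappa)\delta/(2\eta)$.

For (a) and (c), apply Lemma 3 with target $G_\sigma$ and $\kappa'>\max\Lambda$. It gives a positive probability of a late visit to $G_\sigma$, and Lemma 1 then gives (a). In case (c) we can take $\kappa'<\kappa$, and the Borel–Cantelli argument applies. □

**Proof of Theorem 1 :** By Lemma 4, the symmetries have depth $\lambda_+$ and all other assignments have smaller depth. Let $\lambda_-$ be the largest of these smaller depths and apply Theorem 2. □

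The mechanism is as follows. A neuron is drawn out of its cluster by its neighbours only during a long run in which that cluster receives almost no input. If one neuron, or two together, move far enough in a direction $u$, one captures part of another's cluster. This has probability roughly $e^{-\Lambda(\sigma)\delta/(\eta\alpha)}$. A capture can leave a cluster empty, and for $d\ge2$ one empty cluster allows the entire network to be rearranged at a much smaller cost. Each assignment is therefore judged by its weakest point. The weakest points of an organised map are its corners, and every other map has a point which is strictly weaker.

## 3 Proving Permanent Self-Organisation

In this section we assume that

$$0\le\frac1{\alpha(t+1)}-\frac1{\alpha(t)}\le\alpha(t)^2.\tag{8}$$

This holds for constant gains, and for (4) after a shift of time. Write $\alpha=\alpha(0)$, which is the last of the small parameters to be chosen. Then

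$$\alpha/(1+t\alpha^3)\le\alpha(t)\le\alpha.\tag{9}$$

Let $L$ be the diameter of $\Omega$ and $K=L(1+\max g)$. In one step any weight moves by at most $L\alpha(t)$, and a neuron other than the winner moves by at most $K\eta\alpha(t)$. In this section the constants in $O(\cdot)$ do not depend on $\delta,\eta,\epsilon,\alpha$. When $\sigma$ is fixed we put $y_i=x_i-\sigma(i)$. The first entry time into a set $G$ is $\tau_G$.

**Lemma 1** *Let $0<\kappa'<\Lambda(\sigma)$. For small $\delta,\eta,\epsilon,\alpha$, every $\mathbf X(0)\in G_\sigma$ and every $T$,*

$$\pi(\mathbf X(t)\notin A_\sigma\text{ for some }t\le T)\le\sum_{t=1}^Te^{-\kappa'\delta/(\eta\alpha(t))}.\tag{10}$$

**Proof :** Put $\theta=\delta^{1/8}$ and $\rho=\sqrt\eta$, and define

$$\psi(y)=\max(0,|y|-\gamma),\qquad\phi_u(y)=\max\Big(0,\max_{|w|=1,\ |w-u|\le\theta}w\cdot y-\gamma\Big).$$

These functions are convex, have Lipschitz constant one, and vanish for $|y|\le\gamma$. Let

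$$D=\Big\{\mathbf X:\ \psi(y_k)<\sqrt\delta\text{ for all }k,\quad\sum_{k\in J}\phi_u(y_k)<\delta\text{ for all routes }(u,J)\Big\}.$$

Then $G_\sigma\subset D$. Proposition 1 shows that $D\subset A_\sigma$, and that in $D$ the condition $\phi_u(y_k)>0$ implies $y_k=u/4+O(\theta)$.

Fix $\lambda\in(\kappa',\Lambda(\sigma))$, so that $M(\lambda)<1$ for every route. Choose $p>0$ with $P_\gamma(B_a)\ge p$ for all $a$ and all small $\delta$. Then choose $0<\lambda_0\le\lambda$ with $(1-p)e^{\lambda_0K}<1$. Let $V(t)$ be the sum, over all routes and all neurons respectively, of the terms

$$F_{u,J}=\exp\Big(\frac{\lambda}{\eta\alpha(t)}\sum_{k\in J}(\phi_u(y_k)-2\rho)\Big),\qquad F_k=\exp\Big(\frac{\lambda_0}{\eta\alpha(t)}(\psi(y_k)-2\rho)\Big).$$

We estimate one step from a state in $D$, at first keeping $\alpha(t)$ fixed in these expressions. No step multiplies a term by more than $e^{2\lambda L/\eta}$.

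Suppose first that $\phi_u(y_k)\ge\rho$ for every $k\in J$. For $\omega\in S$ the winner is $v=v_\sigma(\omega)$. If $v\in J$, convexity shows that $\phi_u(y_v)$ falls by at least $\alpha(t)\rho$. Thus $F_{u,J}$ is multiplied by at most $e^{\lambda K-\lambda/\sqrt\eta}$.

If $v\notin J$, each $k\in J$ makes a step $\Delta_k$ of length at most $K\eta\alpha(t)<\rho$. So $\phi_u(y_k)$ remains positive, and its increment is at most

$$u\cdot\Delta_k+\theta|\Delta_k|=\eta\alpha(t)\Big[g(k,v)\big(u\cdot(\omega-\sigma(k))-\tfrac14\big)+O(\theta+\eta)\Big].$$

By (3), the expected factor multiplying $F_{u,J}$ is therefore at most

$$e^{O(\theta+\eta)}\frac{M(\lambda)}{Q(S)}+e^{\lambda K-\lambda/\sqrt\eta}+\epsilon e^{2\lambda L/\eta}.$$

Similarly, if $\psi(y_k)\ge\rho$, the expected factor multiplying $F_k$ is at most

$$(1-p)e^{\lambda_0K}+e^{-\lambda_0/\sqrt\eta}+\epsilon e^{2\lambda L/\eta}.$$

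Since $Q(S)\to1$ as $\delta\to0$, all these bounds are below some $q_0<1$ for small $\delta,\eta,\epsilon$.

Suppose instead that $\phi_u(y_k)<\rho$ for some $k\in J$. Then

$$F_{u,J}\le e^{-\lambda/(\alpha\sqrt\eta)}F_{u,J\setminus\{k\}},\qquad\text{where }F_{u,\emptyset}=1.$$

After the step this term is at most $o(1)(V(t)+1)$ as $\alpha\to0$. The same is true of $F_k$ when $\psi(y_k)<\rho$.

Finally, by (8), replacing $\alpha(t)$ by $\alpha(t+1)$ multiplies each term by $e^{O(\alpha^2/\eta)}$. Fix $q\in(q_0,1)$. For small $\alpha$ we obtain

$$\mathbb E[V(t+1)\mid\mathbf X(t)]\le qV(t)+1-q\qquad\text{when }\mathbf X(t)\in D.$$

Let $\tau$ be the first exit time from $D$. As $V(0)\le1$ for small $\alpha$, induction gives $\mathbb E[V(t)1_{\{\tau\ge t\}}]\le1$. On $\{\tau=t\}$,

$$\eta\alpha(t)\ln V(t)\ge\min\{\lambda_0(\sqrt\delta-2\rho),\ \lambda(\delta-4\rho)\}\ge\kappa'\delta.$$

Hence $\pi(\tau=t)\le e^{-\kappa'\delta/(\eta\alpha(t))}$, which proves (10). □

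We next identify changes of state whose cost does not grow as $\eta\to0$.

**Definition 2** *Fix $\delta$. An open set $G\subset\Omega^N$ is accessible from $\mathbf X$ if there are a neighbourhood of $\mathbf X$ and a constant $C$ such that*

$$\pi(\tau_G\le C/\alpha)\ge e^{-C/\alpha}$$

*whenever $\mathbf X(0)$ is in that neighbourhood, (2), (3) and (8) hold, and $\eta,\epsilon,\alpha\le1/C$.*

The states from which $G$ is accessible form an open set containing $G$. On any compact subset of it, one constant $C$ suffices.

In a *slide* we choose an input $\omega\in S$. One of the neurons nearest to $\omega$ is selected, and we have no control over which. We then move its weight as far as we wish along the segment to $\omega$, leaving the other weights fixed. By Proposition 2, $G$ is accessible from $\mathbf X$ if finitely many slides can force a state from which $G$ is accessible.

**Lemma 2** *Let $\sqrt2/6<\gamma<1/4$, and for each $\sigma$ let $U_\sigma$ be a non-empty open subset of $G_\sigma$.*

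*(a) If all weights lie in $S$ and some ball contains no weight, then every $U_\sigma$ is accessible.*

*(b) The set $\bigcup_\sigma U_\sigma$ is accessible from every state.*

**Proof :** Call a neuron *stray* if its weight is outside $S$. Call a state *clean* if every stray neuron is at distance at least $2\gamma$ from $S$. We construct three moves from slides.

*Move 0. The weights in a ball can be taken to any prescribed distinct points of that ball.*

First separate coincident weights, using inputs very close to their common position. Since $d\ge2$, a weight can then be joined to any unoccupied point of the ball by a polygonal path in the ball which avoids the other weights. Divide this path into steps shorter than its distance from those weights, and use the successive points as inputs. The chosen neuron is the only nearest one each time. Moving the weights one at a time, through unoccupied intermediate positions, completes the move.

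Moves 1 and 2 start from a clean state. If a stray neuron is selected during either of them, we slide it all the way to the input and call the move *interrupted*.

*Move 1. If $B_c$ is empty and $|b-c|=1$, any chosen neuron in $B_b$ can be taken to $B_c$.*

Put the chosen weight at $b+\gamma(c-b)$, and all other weights in $S$ very close to the centres of their balls. The input $c$ is at distance $1-\gamma$ from the chosen weight and farther from all other weights in $S$. Slide to $c$.

*Move 2. Let $a$, $b=a+u$ and $c=a+w$ lie in $I$, where $u,w$ are perpendicular directions. If $B_c$ is empty, any chosen neuron in $B_b$ can be taken to $B_a$, whether or not $B_a$ is occupied.*

Put $z=(u-w)/\sqrt2$ and $\omega=c+\gamma z$. Place the chosen weight at $b-\gamma z$, at distance $\sqrt2-2\gamma<1$ from $\omega$. Every ball $B_{a'}$ with $a'\ne c$ has a point at distance $|a'-\omega|+\gamma\ge1$ from $\omega$. Place its other weights close to that point. Unless interrupted, we can now slide the chosen weight to $a+(u+w)/2$.

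Next put the weights in $B_a$ close to $a-\gamma(u+w)/\sqrt2$, and use the input $a+\gamma(u+w)/\sqrt2$. The chosen weight is at distance $1/\sqrt2-\gamma<2\gamma$. The weights in $B_a$ are at distances as close to $2\gamma$ as we wish. All others are at distance at least $2\gamma$, because $1-2\gamma>2\gamma$ and the state was clean. The chosen neuron is therefore selected, and it slides into $B_a$.

Now suppose that a clean state has an empty ball and that no interruption occurs. Colour $I$ as a chessboard, with this ball black. Move 2 empties any black ball diagonal to an empty one, sending its neurons to a white ball. Any two black points are joined by diagonal steps: a lattice path between them has even length, and a double step $2u$ can be replaced by $u+w,\ u-w$. So all black balls can be emptied.

A neuron can then pass from a white ball to any adjacent black ball by Move 1, and on to any adjacent white ball by Move 2. This leaves all black balls empty again. Consequently *the neurons in $S$ can be distributed among the white balls in any way we choose.*

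For (a) there are no stray neurons, and so no interruptions. Send each neuron $i$ to the ball at $\sigma(i)$ if this is white, and otherwise to an adjacent white ball. Moves 1 and 0 then reach $U_\sigma$.

For (b) we show that the number of stray neurons can always be reduced if it is positive. Suppose the state is not clean. Some stray weight is at distance less than $2\gamma$ from a boundary point $\omega$ of a ball. Put the weights of that ball close to the point opposite $\omega$. The input $\omega$ then selects a stray neuron, which slides into $S$.

Suppose the state is clean and has a stray weight $x$. Fewer than $N$ weights lie in $S$, so some ball is empty. Let $a$ be a corner of $I$ nearest to $x$, and let $\Delta\ge\sqrt2$ be the length of the diagonal of $I$. Then $|x-a|\le\Delta/2$. Either the opposite corner or its neighbour along a shortest side is a white point $b$, and $|b-a|\ge\Delta/\sqrt2$.

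Gather all the weights of $S$ in $B_b$. An interruption already reduces the number of stray neurons. Otherwise the input $a$ selects a stray neuron, since $\Delta/\sqrt2-\gamma>\Delta/2$, and this neuron slides into $S$.

Eventually all weights lie in $S$. If a ball is empty, use (a). If not, every ball contains exactly one weight, and Move 0 reaches some $U_\sigma$. □

**Lemma 3** *Let $\Sigma$ be a non-empty set of assignments and $G=\bigcup_{\sigma\in\Sigma}G_\sigma$. Let $\kappa'>0$ exceed the depth of every assignment outside $\Sigma$. For small $\delta,\eta,\epsilon,\alpha$ and every $\mathbf X(0)\in\Omega^N$,*

$$\pi(\tau_G\le\alpha^{-2})\ge e^{-\kappa'\delta/(\eta\alpha)}.\tag{11}$$

**Proof :** Fix $\sigma\notin\Sigma$. Put $\lambda=\Lambda(\sigma)$, and take a route $(u,J)$ with $M(\lambda)=1$. By convexity $\mu=M'(\lambda)>0$. Choose $\zeta>0$ with $(1+5\zeta)\lambda<\kappa'$. Put $\gamma'=\gamma-\sqrt\delta$, and let $S'$ be the union of the closed balls of radius $\gamma'$ about the points $\sigma(k)$, $k\notin J$. Define

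$$U_\sigma=\{\mathbf X\in G_\sigma:\ |y_k-\gamma u|<\delta^2\text{ for }k\in J,\quad|y_k|<\gamma'\text{ for }k\notin J\}.$$

We first construct an escape from $\mathbf X(0)\in U_\sigma$. Let $n=\lceil(1+3\zeta)\delta/(\mu\eta\alpha)\rceil$ and $\ell=\lceil1/\alpha\rceil$. We use Cramér's change of measure,

$$\tilde P(d\omega)=m^{-1}e^{\lambda Z(\omega)}1_{S'}(\omega)P(d\omega),$$

where $m$ is the normalising constant. As $\delta,\epsilon\to0$ we have $m\to1$ and $\int Z\,d\tilde P\to\mu$. Each ball of $S'$ has $\tilde P$-mass at least some fixed $p>0$. Consider the event $E$ that

- $\omega(0),\ldots,\omega(n-1)$ all lie in $S'$;
- $(1+2\zeta)\delta\le\eta\alpha\sum_{t<n}Z(\omega(t))\le(1+4\zeta)\delta$;
- in every run of $\ell$ consecutive steps among these, each ball of $S'$ receives at least $p\ell/2$ inputs.

For inputs with law $\tilde P$, Hoeffding's inequality shows that $E$ has probability at least $1/2$ when $\alpha$ is small. In particular, the last condition fails with probability at most $nNe^{-p^2\ell/2}$. Changing the measure back gives

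$$\pi(E)\ge\tfrac12m^ne^{-(1+4\zeta)\lambda\delta/(\eta\alpha)}\ge e^{-(1+5\zeta)\lambda\delta/(\eta\alpha)}.\tag{12}$$

On $E$ the winner is $v_\sigma(\omega(t))$ at every step $t<n$. To see this, suppose it is true before time $t$. The neurons in $J$ have never won, so they have moved by at most $K\eta\alpha n=O(\delta)$. For $k\notin J$, put $r_k=\max(0,|y_k|-\gamma')$. This is multiplied by at most $1-\alpha/2$ when $k$ wins, and otherwise increases by at most $K\eta\alpha$. Over $\ell$ steps it changes to at most $e^{-p/4}r_k+2K\eta$. Hence $r_k=O(\eta)$ up to time $t$.

An input in $S'$ is therefore within $2\gamma'+O(\eta)<1/2$ of its assigned neuron. It is at distance at least $1-\gamma'-\gamma-O(\delta)>1/2$ from every other neuron. This completes the induction.

By (1), (2) and (9), on $E$ we now have

$$\sum_{k\in J}u\cdot(x_k(n)-x_k(0))=\sum_{t<n}\eta\alpha(t)\big[Z(\omega(t))+O(\delta+\eta)\big]\ge(1+2\zeta)\delta-O(\delta^2).$$

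Write $z_k=u\cdot y_k-\gamma$. For a fixed constant $C_1$, the state $\mathbf X(n)$ lies in

$$\Gamma_\sigma=\Big\{\mathbf X:\ |y_k|\le\gamma\ (k\notin J),\quad|y_k-\gamma u|\le C_1\delta\ (k\in J),\quad\sum_{k\in J}z_k\ge(1+\zeta)\delta\Big\}.$$

This set is compact and does not depend on $\eta,\epsilon,\alpha$.

We claim that $G$ is accessible from every state of $\Gamma_\sigma$. Write $J\subset\{i,j\}$, where $\sigma(i)=a$ and $\sigma(j)=b=a+u$. If one of $i,j$ is outside $J$, use Move 0 to give it the displacement $y=\gamma u$. Then $z_i+z_j\ge(1+\zeta)\delta$. For the input $\omega=b-\gamma u$,

$$|x_i-\omega|\le1-2\gamma-z_i+O(\delta^2)<2\gamma+z_j\le|x_j-\omega|.$$

Every other weight is at distance at least $1-\gamma$. Slide $i$ to $b-\gamma u$. Then slide $j$ to $b+\gamma u$, from which it is only $O(\delta)$ away. All weights now lie in $S$ and $B_a$ is empty, so Lemma 2(a) proves the claim.

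Finally, put $U_\sigma=G_\sigma$ for $\sigma\in\Sigma$, and start from any state. By Lemma 2(b) and the compactness of $\Omega^N$, some $U_\sigma$ is reached within $C/\alpha$ steps with probability at least $e^{-C/\alpha}$. If $\sigma\notin\Sigma$, use (12) to reach $\Gamma_\sigma$, and then the claim to reach $G$.

The accessibility constants depend on $\delta$ but not on $\eta,\epsilon,\alpha$. The three stages take fewer than $\alpha^{-2}$ steps, and by (9) the gain changes during them by a factor $1+O(\alpha)$. With $C$ enlarged if necessary, the product of the three lower bounds is at least

$$\exp\Big(-\frac{3C}{\alpha}-(1+O(\alpha))\frac{(1+5\zeta)\lambda\delta}{\eta\alpha}\Big).$$

For small $\eta$ and $\alpha$ this exceeds the right side of (11), whichever $\sigma$ was reached. □

It remains to find the deepest assignments.

**Lemma 4** *Let $Q$ be homogeneous and consider the nearest neighbour case. Then $\Lambda(\sigma)=\lambda_+$ if $\sigma$ is a symmetry, and $\Lambda(\sigma)<\lambda_+$ otherwise.*

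**Proof :** For $\lambda>0$ put $s=\mathbb Ee^{\lambda(u\cdot\xi-1/4)}$. It does not depend on the direction $u$, and $e^{-\lambda}<s<1$. Write $f(i)=u\cdot\sigma(i)$, and write $j\sim i$ when $|i-j|=1$. For the route $(u,\{i\})$, equation (7) gives

$$N(M(\lambda)-1)=-1+\sum_{j\sim i}\big(se^{\lambda(f(j)-f(i))}-1\big).\tag{13}$$

Call a neighbour $j$ of $i$ *higher* or *lower* according to the sign of $f(j)-f(i)$. Only higher neighbours contribute positive terms to (13).

Let $\sigma$ be a symmetry. Each neuron has at most one higher neighbour, with difference one, and at least $d-1$ neighbours with difference zero. So (13) is at most

$$H(\lambda)=s(e^\lambda+d-1)-(d+1),$$

with equality at a corner when $u$ points inwards. It follows that $H$ is convex, equals $-1$ at zero and tends to infinity. Thus (5) has exactly one positive solution.

If $J=\{i,j\}$ with $\sigma(j)=\sigma(i)+u$, then $i\sim j$ and they have no common neighbour. In this case $N(M-1)$ equals $-2$ plus the sums in (13) for $i$ and for $j$, with the two terms for the edge $ij$ omitted. The remaining terms for $i$ are negative, so again $N(M-1)\le H$. Therefore $\Lambda(\sigma)=\lambda_+$.

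Now let $\sigma$ be any assignment. Take $\lambda=\lambda_+$ and $z=e^{\lambda_+}$. By (5),

$$\frac1s=1+\frac{z-2}{d+1},$$

so $z>2$. For a neuron $i$ with $m\le2d$ neighbours put

$$Y(i,u)=\sum_{j\sim i}\big(z^{f(j)-f(i)}-1\big).$$

Dividing (13) by $s$ gives

$$\frac Ns(M(\lambda_+)-1)=Y(i,u)-1-\frac{m+1}{d+1}(z-2)>Y(i,u)-(2z-3).$$

Hence $\Lambda(\sigma)<\lambda_+$ as soon as some $Y(i,u)\ge2z-3$. There are three cases.

*Case 1. For some $u$ and some $i\sim j$ we have $|f(j)-f(i)|\ge2$.* Since $z^k+z^{-k}\ge2$ for every integer $k$,

$$Y(i,u)+Y(i,-u)\ge z^2-2\ge2(2z-3).$$

One of the two directions gives the required bound.

*Case 2. All differences along edges lie in $\{-1,0,1\}$, but for some $u$ a neuron has at least two higher neighbours.* Among such neurons choose $i$ with $f(i)$ smallest. Suppose that $i$ has a lower neighbour $k$. Some higher neighbour $j$ is not opposite to $k$, so $i,j,j+k-i,k$ are the corners of a square in $I$. As $f(j)=f(i)+1$ and $f(k)=f(i)-1$, we must have $f(j+k-i)=f(i)$. Then $k$ has two higher neighbours, contrary to the choice of $i$. So $i$ has no lower neighbour, and $Y(i,u)\ge2(z-1)$.

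*Case 3. All differences lie in $\{-1,0,1\}$, and for every $u$ each neuron has at most one higher neighbour.* Take $u=e_r$. The $N/n_r$ neurons with $f=n_r$ have no higher neighbour. Thus the $r$th coordinate of $\sigma$ changes along at most $N(1-1/n_r)$ edges. The sum of these bounds over $r$ is exactly the number of edges of $I$.

Since $\sigma$ is injective, at least one coordinate changes along every edge. So exactly one changes, and it changes by one. Hence $\sigma$ is an automorphism of the lattice graph.

The 4-cycles of this graph are its unit squares, so $\sigma$ has equal increments along opposite sides of a square. Two consecutive edges are collinear exactly when they lie in no common square, so $\sigma$ also has equal increments along consecutive collinear edges. The vectors $\sigma(i+e_r)-\sigma(i)$ are therefore independent of $i$, and they are mutually perpendicular directions. Thus $\sigma$ is a symmetry. □

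## 4 Conclusion

For clustered inputs of the kind considered here, a weak nearest neighbour interaction and a suitable logarithmic gain organise the SOM permanently, on rectangular lattices of any size and any dimension $d\ge2$. Theorem 2 also determines which maps are selected for other weak neighbourhood functions and for unequal cluster distributions.

This preference for order cannot be read from the local stability of the mean differential equation. For $P=P_\gamma$, that equation in $G_\sigma$ is

$$\dot x_i=\sum_jh(i,j)P(B_{\sigma(j)})(\bar\omega_{\sigma(j)}-x_i),$$

where $\bar\omega_a$ is the mean of the cluster at $a$. For small $\eta$ it has a stable equilibrium in each of the $N!$ sets $G_\sigma$. The fluctuations of the input select the organised ones. There is no conflict with [8], since the proof shows that exits from $A$ eventually cease, without requiring $A$ to be absorbing.

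The proof needs one cluster per neuron and a separation close to the critical one. The thresholds for $\delta,\eta,\epsilon$ may depend on the size of the lattice and have not been made explicit, and the resulting ordering times are very long. The endpoints $\kappa=\lambda_\pm$ and the uniform distribution on $\Omega$ are not covered.

## Appendix

**Proposition 1** *In the notation of Lemma 1, $D\subset A_\sigma$ for small $\delta$. If $\mathbf X\in D$ and $\phi_u(y_k)>0$, then $y_k=u/4+O(\theta)$.*

**Proof :** In $D$ we have $|y_k|<\gamma+\sqrt\delta<1/3$. If $\phi_u(y_k)>0$, some unit vector $w$ with $|w-u|\le\theta$ satisfies $w\cdot y_k>\gamma$. Then

$$|y_k-\gamma w|^2\le|y_k|^2-\gamma^2=O(\sqrt\delta),$$

which proves the second statement.

For the first, suppose that $\sigma(i)=a\ne b=\sigma(j)$, $\omega\in B_b$ and $|x_i-\omega|\le|x_j-\omega|$. Put $z=b-\omega$. Then $b-a=y_i+(\omega-x_i)+z$ and $x_j-\omega=y_j+z$, so

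$$|b-a|\le|y_i|+|y_j+z|+|z|\le4\gamma+\psi(y_i)+\psi(y_j)<\sqrt2.$$

It follows that $u=b-a$ is a direction and $\psi(y_i)+\psi(y_j)\ge\delta$. Taking the inner product with $u$ also gives

$$1\le u\cdot y_i+|y_j+z|+u\cdot z.$$

The three terms are at most $\frac14+\sqrt\delta$, $\frac12+\sqrt\delta$ and $\frac14$. Each must therefore be within $2\sqrt\delta$ of its bound. Hence $|y_i-u/4|^2$ and $|z-u/4|^2$ are $O(\sqrt\delta)$, and so is

$$|y_j-z|^2=2|y_j|^2+2|z|^2-|y_j+z|^2.$$

The unit vectors along $y_i$ and $y_j$ are thus within $O(\delta^{1/4})<\theta$ of $u$. So $\phi_u=\psi$ at both points, and $\phi_u(y_i)+\phi_u(y_j)\ge\delta$. This contradicts $\mathbf X\in D$. □

**Proposition 2** *Fix $\delta$ and an open set $G$, and let $R$ be the set of states from which $G$ is accessible. Let $\mathbf X$ be a state and $\omega\in S$. Suppose that for every neuron $i$ nearest to $\omega$, replacing $x_i$ by some point $x_i'$ of the segment $[x_i,\omega]$ gives a state $\mathbf X^i\in R$. Then $\mathbf X\in R$.*

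**Proof :** Constants in this proof may depend on the given data, but not on $\eta,\epsilon,\alpha$. Distances between states are maxima over the neurons. If some $x_i=\omega$, then $\mathbf X=\mathbf X^i\in R$. Otherwise, since $R$ is open, we may assume that $x_i'=\omega+\beta_i(x_i-\omega)$ with $0<\beta_i\le1$. Choose $r>0$ so small that

- $|x_i'-\omega|\ge5r$ for each of these neurons $i$;
- the closed $2r$-neighbourhood of each $\mathbf X^i$ lies in $R$;
- for states within $r$ of $\mathbf X$ and inputs within $r$ of $\omega$, the winner is one of these neurons.

As $\omega$ lies in the support of $P_\gamma$, the inputs within $r$ of $\omega$ have probability at least some $p>0$ for all small $\epsilon$. Let $\mathbf X(0)$ be within $r$ of $\mathbf X$. One of the neurons $i$ wins a set $E$ of these inputs with $P(E)\ge p/N$.

Put $\beta(t)=\prod_{s<t}(1-\alpha(s))$, and let $n$ be the first time at which $\beta(n)\le\beta_i$. By (9), $n=O(1/\alpha)$. With probability at least $(p/N)^n$, the first $n$ inputs all lie in $E$.

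On this event, $i$ remains the winner for every point of $E$ up to time $n$. Indeed, suppose this holds up to some time $t<n$. Then $x_i(t)$ is within $r$ of $\omega+\beta(t)(x_i-\omega)$, and so is at distance at least $3r$ from every $\omega'\in E$. Therefore

$$|x_i(t+1)-\omega'|\le(1-\alpha(t))|x_i(t)-\omega'|+2r\alpha(t)\le|x_i(t)-\omega'|-r\alpha(t).$$

Every other weight moves by at most $K\eta\alpha(t)$, which is less than $r\alpha(t)$ for small $\eta$. This proves the assertion by induction.

At time $n$, the weight of $i$ is within $r+L\alpha$ of $x_i'$. Every other weight is within $r+O(\eta)$ of its position in $\mathbf X$. For small $\eta$ and $\alpha$, the state lies in the closed $2r$-neighbourhood of $\mathbf X^i$, which is a compact subset of $R$. Since $\alpha/2\le\alpha(n)\le\alpha$, the Markov property gives the estimate required in Definition 2. □
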